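\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bf EFX and Pareto-Optimality with Few Surplus Items:\\ Exact Thresholds for Strict Monotone and Responsive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-freeness up to any good (EFX) can conflict with Pareto-optimality (PO). For additive valuations, deciding whether both can be achieved is NP-hard even when the number of goods $m$ exceeds the number of agents $n$ by at most three. We show that in this setting the conflict is caused entirely by ties. If no agent is indifferent between two distinct bundles and $m\le n+3$, then an allocation that is both EFX and PO always exists and can be computed in polynomial time. This holds for any number of agents with additive valuations, and more generally with responsive valuations. In fact, some allocation remains EFX after \emph{every} Pareto improvement. For responsive valuations without ties the bound is exact: for every $n\ge4$, there is a (non-additive) counterexample with $n+4$ goods. For general monotone valuations without ties, the exact bound is $n+2$. For additive valuations with ties or zero values and $m\le n+3$, we obtain an EFX allocation from which no trade strictly benefits all of its participants.
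\end{abstract}

\section{Introduction}
A division of indivisible goods should be fair, and it should not be wasteful. The usual way to express the second requirement is \emph{Pareto-optimality} (PO): no reallocation helps one agent without hurting another. For additive valuations, PO is always compatible with envy-freeness up to \emph{one} good \citep{CKM19}. The stronger notion of \emph{envy-freeness up to any good} (EFX) asks that envy disappear whichever good is removed from the envied bundle, and it is much harder to reconcile with efficiency.

\citet{PR20} observed that zero values can make EFX and PO incompatible, and asked whether the two are compatible for positive additive valuations. \citet{MRT26} recently gave a negative answer, with four agents and eight goods. The positive results we are aware of concern either two agents or narrow classes of valuations.

A natural place to look for a more general guarantee is the setting with \emph{few surplus items}, where $n$ agents share $m=n+c$ goods and $c$ is small. \citet{LNT26} asked whether an EFX allocation can be chosen to be PO when $c\le3$. They showed that deciding this is NP-hard, and $\Sigma_2^P$-complete for the variant EFX$_0$. Their reductions use zero values. For positive values, they showed how to maximize welfare \emph{among EFX allocations}. Such an allocation can still be dominated by one that is not EFX, so the existence question remained.

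The difficulty is not confined to small instances. Although at most $c$ agents need to hold several goods, each of the other agents imposes EFX constraints on their bundles, and a Pareto improvement can pass through arbitrarily many agents.

\subsection{Our Contributions}
We answer the existence question for \emph{strict} valuations, under which distinct bundles have distinct values. An additive valuation drawn from a distribution with a density is strict with probability one.

In Section~\ref{sec:existence}, we prove our main result: for strict additive valuations and $c\le3$, an allocation that is both EFX and PO always exists and is polynomial-time computable. The proof needs only \emph{responsiveness}, which says that exchanging a good for a better one improves a bundle. It also gives more than existence. There is an allocation all of whose Pareto improvements are EFX, so the agents can renegotiate it freely without losing fairness. For $c\le2$, the same holds for all strict monotone valuations.

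In Section~\ref{sec:tight}, we show that neither bound can be raised within its class of valuations. The resulting thresholds are as follows.
\begin{center}
\begin{tabular}{lcc}
Strict valuations & EFX + PO always exists & EFX + PO can fail\\\hline
monotone & $c\le2$, every $n$ & $c=3$, every $n\ge2$\\
responsive & $c\le3$, every $n$ & $c=4$, every $n\ge4$
\end{tabular}
\end{center}

In Section~\ref{sec:other}, we allow ties and zero values. For additive valuations and $c\le3$, we obtain EFX together with a weaker efficiency property. We do not prove full Pareto-optimality for positive additive valuations with ties.

\subsection{Related Work}
\paragraph{Few surplus items.}
Without an efficiency requirement, EFX allocations were shown to exist for $c\le2$ by \citet{AMN20} and for $c\le3$ by \citet{Mah24}. The case $c=4$ is due to \citet{Bra26} for additive valuations and to \citet{CWW26} for monotone ones. For $c=5$, existence fails under submodular valuations \citep{AMM26}.

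\paragraph{EFX and Pareto-optimality.}
With positive additive values, the two properties are compatible for two agents and for identical valuations \citep{PR20}, for bivalued instances \citep{ABF21}, for lexicographic preferences \citep{HSVX21}, and for two types of goods \citep{DDIS26}. The eight-good counterexample of \citet{MRT26} has $c=4$ and contains ties. They also give strict additive counterexamples, which we do not use.

\paragraph{Techniques.}
Shifting bundles along envy cycles and paths is standard \citep{LMMS04,CKMS21}. We follow \citet{CWW26} in growing a small set of goods that nobody envies individually. Our algorithm enumerates the non-singleton bundles and completes the allocation by matching, as in \citet{LNT26}. The main new ingredients are a certificate based on intersecting families of pairs, and a reduction that makes it enough to find this certificate for at most four agents.

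\section{Preliminaries}
Let $N$ be a set of $n\ge1$ agents and $G$ a set of $m=n+c$ goods. A \emph{bundle} is a subset of $G$. Bundles of two and three goods are \emph{pairs} and \emph{triples}. Each agent $i$ has a monotone valuation $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. We identify a good with its singleton and write $B+g$ and $B-g$ for adding and removing it. The word \emph{prefers} always denotes strict preference.

\begin{definition}
A valuation $v$ is \emph{strict} if $v(B)\ne v(B')$ whenever $B\ne B'$. It is \emph{responsive} if $v(g)>v(g')$ implies $v(B+g)>v(B+g')$ for every $B\subseteq G\setminus\{g,g'\}$.
\end{definition}

Every additive valuation is responsive. An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ is a partition of all of $G$ into possibly empty bundles.

\begin{definition}[EFX]
An allocation $\mathcal A$ is \emph{EFX} if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j\in N$ and all $g\in A_j$.
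\end{definition}

This is the variant that \citet{LNT26} call EFX$_0$. Strict valuations have positive marginal values, so for them the two variants coincide.

\begin{definition}[PO and robustness]
An allocation $\mathcal B$ \emph{weakly dominates} $\mathcal A$ if $v_i(B_i)\ge v_i(A_i)$ for all $i$. It \emph{dominates} $\mathcal A$ if, in addition, some inequality is strict. An allocation is \emph{PO} if no allocation dominates it. It is \emph{robust} if every allocation that weakly dominates it is EFX.
\end{definition}

Every allocation is weakly dominated by a PO allocation. Hence a robust allocation yields one that is both EFX and PO.

Agent $i$ \emph{envies} a bundle if she prefers it to her own. She \emph{wants} a pair $P$ if $v_i(P)$ is at least the value of her own bundle. In particular, an agent holding a pair wants that pair. The \emph{envy graph} has an arc $i\to j$ when $i$ envies the bundle of $j$.

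\section{EFX + Pareto-Optimality}\label{sec:existence}
\subsection{Robust Allocations}
It is not enough to start from an arbitrary EFX allocation and apply Pareto improvements.

\begin{example}
Consider two agents with the following additive valuations.
\[
\begin{array}{c|ccccc}
 &g_1&g_2&g_3&g_4&g_5\\\hline
v_1&10&11&4&4&4\\
v_2&1&10&1&1&1
\end{array}
\]
The allocation $(\{g_3,g_4,g_5\},\{g_1,g_2\})$ is EFX, with values $(12,11)$. It is dominated by $(\{g_1,g_3\},\{g_2,g_4,g_5\})$, with values $(14,12)$. The latter is not EFX, since $v_1(\{g_2,g_4\})=15$. These conclusions survive any small perturbation of the values.
\end{example}

In the example, the disjoint pairs $\{g_1,g_3\}$ and $\{g_2,g_4\}$ are both wanted in the first allocation. The third condition below excludes this obstruction.

\begin{lemma}\label{lem:cert}
Let $c\ge1$. An allocation is robust if it satisfies one of the following conditions.
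\begin{enumerate}[(i)]
\item For some set $S$ of $2c$ goods, every agent prefers her bundle to each good in $S$.
\item For some set $D$ of $c+1$ goods, every agent prefers her bundle to each proper subset of $D$.
\item We have $c=3$, and for some set $S$ of five goods, every agent prefers her bundle to each good in $S$, and any two wanted pairs in $S$ intersect, whichever agents want them.
\end{enumerate}
\end{lemma}

\subsection{Existence and Computation}
With at most two surplus goods, no structure beyond strictness is needed.

\begin{theorem}\label{thm:two}
Every instance with strict monotone valuations and $m\le n+2$ has a robust allocation, and hence an allocation that is both EFX and PO.
\end{theorem}

Our main result adds the third surplus good.

\begin{theorem}\label{thm:three}
Every instance with strict responsive valuations and $m\le n+3$ has a robust allocation, and hence an allocation that is both EFX and PO. In particular, this holds for strict additive valuations.
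\end{theorem}

The hard case is that of a pair and a triple drawn from a set $S$ of five goods. Call a pair in $S$ \emph{high} for an agent if she prefers it to every remaining single good. If two agents have disjoint high pairs, then condition~(i) can be met. So we may assume that the high pairs of different agents intersect.

Now suppose that each high pair of some agent is also high for someone else. We remove her together with her favorite good, since any objection she could raise is represented by a remaining agent. When no such agent is left, everyone has a high pair of her own. Five goods contain at most four pairwise intersecting pairs, so at most four agents remain. For them we establish condition~(iii) directly. A separate argument covers the case in which a removal would leave the remaining agents unable to share $S$.

Each condition of Lemma~\ref{lem:cert} can be tested by bipartite matching, which gives an algorithm.

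\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:two} or Theorem~\ref{thm:three}, an allocation that is both EFX and PO can be computed in polynomial time, using only the values of bundles with at most four goods.
\end{theorem}

\section{Tightness of the Thresholds}\label{sec:tight}
We first note that Theorem~\ref{thm:three} fails without responsiveness. \citet{PR20} already showed that EFX and PO can conflict for two agents with general valuations and positive marginal values. We include a strict instance for completeness.

\begin{theorem}\label{thm:lb3}
For every $n\ge2$, some instance with strict monotone valuations and $m=n+3$ has no allocation that is both EFX and PO.
\end{theorem}

Next, a fourth surplus good is too many even for responsive valuations.

\begin{theorem}\label{thm:lb4}
For every $n\ge4$, some instance with strict, responsive, submodular valuations and $m=n+4$ has no allocation that is both EFX and PO.
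\end{theorem}

This instance adapts the eight-good construction of \citet{MRT26}. In their Pareto improvements, some agents change bundles without gaining. We change the weights and add a concave function of the bundle size, so that every participant gains. The resulting valuations are not additive. Both theorems extend to larger $n$ by the copying argument of \citet{AMM26}.

\section{Other Settings}\label{sec:other}
For valuations with ties, a perturbation retains the following part of our guarantee.

\begin{corollary}\label{cor:ties}
For arbitrary nonnegative additive valuations and $m\le n+3$, there is an EFX allocation $\mathcal A$ such that no allocation $\mathcal B\ne\mathcal A$ satisfies $v_i(B_i)>v_i(A_i)$ for every agent $i$ with $B_i\ne A_i$.
\end{corollary}

Thus, even in the hard instances of \citet{LNT26}, some EFX allocation can be improved only by changing the bundle of an agent who gains nothing from the change.

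\section{Conclusion}
Without ties, EFX and PO are always compatible up to a surplus of three for responsive valuations, and up to a surplus of two for monotone valuations. Both bounds are exact for their classes. Whenever the guarantee holds, it holds in a form that survives all Pareto improvements.

Two questions about additive valuations are not settled here. The first is whether positive values with ties suffice when $c\le3$. The second is whether strict additive valuations suffice when $c=4$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Omitted Proofs in Section~\ref{sec:existence}}
All valuations in this section are strict.

\subsection{Proof of Lemma~\ref{lem:cert}}
Let $\mathcal A$ satisfy one of the conditions, and let $\mathcal B$ weakly dominate it. All bundles of $\mathcal B$ are nonempty. Hence, if $k$ of them are non-singletons, then $k\le c$, and these bundles contain $k+c$ goods in total.

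(i) No good of $S$ is a singleton in $\mathcal B$, so $k+c\ge2c$. Thus the non-singleton bundles are $c$ pairs that partition $S$. Removing a good from one of them leaves a good of $S$, which nobody envies.

(ii) Only $n-1$ goods lie outside $D$, so some bundle of $\mathcal B$ is contained in $D$. It cannot be a proper subset, so it equals $D$, and all other bundles are singletons. Nobody envies a proper subset of $D$.

(iii) No good of $S$ is a singleton in $\mathcal B$, so $k\in\{2,3\}$. If $k=3$, then $\mathcal B$ has three pairs, two of which lie in $S$. These two are disjoint and are wanted in $\mathcal A$, a contradiction. Thus $k=2$, and $\mathcal B$ splits $S$ into a pair $Q$ and a triple. Since $Q$ is wanted in $\mathcal A$, no pair inside the triple is wanted in $\mathcal A$. Hence nobody envies such a pair in $\mathcal B$, nor a single good of $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
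If $c\le0$, let $m$ agents in turn take their favorite remaining good. A weakly dominating allocation gives each of these agents exactly one good, and so is EFX.

Now let $c\ge1$. For $0\le k\le c$, a \emph{$k$-pair state} on a set $S$ of $k+c$ goods is a partial allocation in which
\begin{itemize}
\item $k$ agents hold disjoint pairs in $S$;
\item the other $n-k$ agents hold the goods of $G\setminus S$, one each; and
\item every agent prefers her bundle to each good in $S$.
\end{itemize}
Such a state leaves $c-k$ goods unallocated. A $c$-pair state is therefore an allocation, and it satisfies Lemma~\ref{lem:cert}(i). A nonempty set $T\subseteq G\setminus S$ is \emph{closed} if every agent who envies a good of $T$ holds a good of $T$.

\begin{lemma}\label{lem:grow}
If $k<c$ and some $k$-pair state has a closed set, then a $(k+1)$-pair state exists.
\end{lemma}
\begin{proof}
Rotate goods along envy cycles among the holders of the closed set until no such cycle remains. Some good $h$ of the set is then unenvied. Give an unallocated good to its holder. Every agent now prefers her bundle to $h$, so we have a $(k+1)$-pair state on $S+h$.
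\end{proof}

Letting all agents in turn take their favorite remaining good gives a $0$-pair state. The last good taken is unenvied, so a $1$-pair state always exists. This settles $c=1$.

\begin{lemma}\label{lem:one}
Suppose that $c\ge2$ and there is no $2$-pair state. Then there is a set $D$ of $c+1$ goods such that $G\setminus D$ can be assigned to $n-1$ agents, one good each, with each of them preferring her good to every pair in $D$.
\end{lemma}
\begin{proof}
Choose a $1$-pair state of maximum total value, say on $D$. Every singleton holder is reachable from the pair holder in the envy graph, since otherwise the goods of the unreachable agents would form a closed set. Suppose that a singleton holder envies a pair $P\subseteq D$. Along an envy path from the pair holder to her, let each agent take the good of the next, and let the last agent take $P$. This is a $1$-pair state of larger total value, a contradiction.
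\end{proof}

For $c=2$, either a $2$-pair state exists, or Lemma~\ref{lem:one} applies. In the latter case, giving $D$ to the remaining agent satisfies Lemma~\ref{lem:cert}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:three}}
By Theorem~\ref{thm:two}, we may assume that $c=3$. Call an allocation \emph{certified} if it satisfies one of the conditions of Lemma~\ref{lem:cert}. We show that a certified allocation exists.

\begin{lemma}\label{lem:four}
Let $D$ be a set of four goods. Suppose that $G\setminus D$ can be assigned to $n-1$ agents, one good each, with each of them preferring her good to every pair in $D$. Then a certified allocation exists.
\end{lemma}
\begin{proof}
Consider the partial allocations in which one agent holds a triple in $D$, the others hold the goods of $G\setminus D$ as singletons, and everyone prefers her bundle to every pair in $D$. One is obtained by giving the remaining agent her favorite triple in $D$. Choose one of maximum total value. Its envy graph is acyclic.

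If some singleton $h$ is unenvied, give the unallocated good to its holder. Every wanted pair in $D+h$ then contains $h$, so condition~(iii) holds with $S=D+h$.

Otherwise, every agent is reachable from the triple holder. If someone envied a triple in $D$, shifting along an envy path and giving her that triple would increase the total value. So nobody does, and giving all of $D$ to the triple holder satisfies condition~(ii).
\end{proof}

A $3$-pair state is certified. If there is no $2$-pair state, then Lemmas~\ref{lem:one} and~\ref{lem:four} apply. We may therefore fix a set $S$ of five goods that carries a $2$-pair state and assume, by Lemma~\ref{lem:grow}, that
\begin{equation}\label{eq:star}
\text{no $2$-pair state on $S$ has a closed set.}\tag{$*$}
\end{equation}
From now on, all pairs and triples are subsets of $S$.

\paragraph{Preferences on five goods.}
An agent's \emph{top} is her favorite good in $S$. She \emph{accepts} a bundle if she prefers it to her top. In particular, she accepts the four pairs that contain her top. She is \emph{bound to} $a\in S$ if every pair she accepts contains $a$. In that case, $a$ is her top.

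A bundle $B$ is \emph{safe} for an agent if she accepts it and any two pairs that she values at least as much as $B$ intersect. Three facts follow directly from the definition. A bundle preferred to a safe bundle is safe. Two pairs that are safe for the same agent intersect. For a bound agent, every accepted bundle is safe.

When discussing one agent, we label the goods of $S$ by $1,\dots,5$ in decreasing order of her values, and write $14$ for $\{1,4\}$, and so on. Among two disjoint pairs, one avoids good $1$, and one contains good $4$ or good $5$. By responsiveness, the former is worth at most $v(23)$ and the latter at most $v(14)$. Since $14$ and $23$ are themselves disjoint,
\begin{equation}\label{eq:safe}
\text{an accepted bundle $B$ is safe if and only if } v(B)>\min\{v(14),v(23)\}.
\end{equation}

\begin{lemma}\label{lem:five}
\begin{enumerate}[(i)]
\item If an agent accepts a pair $P$, and $P$ meets every pair that she prefers to it, then $P$ is safe for her.
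\item Suppose that two agents are not bound to the same good. Then they can be given disjoint pairs that they accept. They can also split $S$ into a pair and a triple so that each receives a bundle that is safe for her.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $P$ is not safe. By~\eqref{eq:safe}, it is worth at most $v(14)$ and at most $v(23)$, so $P\notin\{12,13\}$. In each remaining case, there is a better pair disjoint from $P$. Take $23$ if $P\in\{14,15\}$, take $14$ if $P\in\{23,25,35\}$, take $13$ if $P=24$, and take $12$ if $P\in\{34,45\}$.

(ii) If the tops differ, give each agent her top and one further good. If both tops are $a$, then one agent accepts a pair avoiding $a$, and the other takes $a$ and one further good. This proves the first assertion. If both agents are bound, adding the fifth good to either pair proves the second.

Otherwise, one agent is not bound, and so accepts $23$ in her labeling. She proposes the split $(14,235)$ if $v(14)>v(23)$, and the split $(23,145)$ otherwise. By~\eqref{eq:safe}, both parts are safe for her.

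It remains to show that, in any split into a pair $Q$ and a triple $R$, some part is safe for the other agent. We now use her labeling. If $1\in R$, then $v(R)>v(14)$, so $R$ is safe. If $Q\in\{12,13\}$, then $Q$ is safe. Otherwise, $Q\in\{14,15\}$ and $R\supsetneq23$. If $v(Q)>v(23)$, then $Q$ is safe. If not, then $v(R)>v(23)>v(Q)>v(1)$, so $R$ is safe.
\end{proof}

This settles $n=2$. The two agents are not bound to the same good, because a $2$-pair state exists. Among the splits that give both of them safe bundles, choose one of maximum total value. Two pairs wanted by the same agent intersect, by safety. If the two agents wanted disjoint pairs, then giving them these pairs and adding the fifth good to one would increase the total value. Hence condition~(iii) holds. From now on, assume that $n\ge3$.

\paragraph{Residual markets.}
Consider sets $K\subseteq N$ and $\varnothing\ne H\subseteq G\setminus S$ with $|K|=|H|+2$. Suppose that the goods outside $S\cup H$ are assigned to the agents outside $K$, one each. We call these agents \emph{settled}. A pair is \emph{high} for $i\in K$ if she prefers it to every good in $S\cup H$. We call $(K,H)$, together with the assignment, a \emph{residual market} if
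\begin{enumerate}[(a)]
\item every settled agent prefers her good to each good in $S\cup H$;
\item the assignment extends to a $2$-pair state on $S$; and
\item every pair wanted by a settled agent is both high and safe for some agent in $K$.
\end{enumerate}
The choice $(N,G\setminus S)$ is a residual market. Fix one with $|H|$ as small as possible.

In all states and allocations below, the settled agents keep their goods. By~(a), they envy no good in $H$. A \emph{matching} assigns goods to distinct agents of $K$ who accept them. For $T\subseteq H$, let $\Gamma(T)$ be the set of agents in $K$ who accept some good of $T$. In a $2$-pair state, every agent accepts her own bundle, so only agents in $\Gamma(T)$ can hold or envy a good of $T$.

\begin{claim}\label{cl:hall}
For every nonempty $T\subseteq H$, we have $|\Gamma(T)|\ge|T|+1$. Consequently, for every $i\in K$, the set $T$ can be matched into $\Gamma(T)\setminus\{i\}$.
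\end{claim}
\begin{proof}
Take a state given by~(b). The holders of $T$ belong to $\Gamma(T)$. If they were its only members, then $T$ would be closed, contrary to~\eqref{eq:star}. The second statement follows from Hall's theorem.
\end{proof}

\begin{claim}\label{cl:meet}
If $P$ and $P'$ are high for distinct agents $i,i'\in K$, respectively, then $P\cap P'\ne\varnothing$. Consequently, a pair that is high for two agents is safe for both.
\end{claim}
\begin{proof}
Suppose that $P$ and $P'$ are disjoint. If $H$ can be matched into $K\setminus\{i,i'\}$, give $P$ to $i$ and $P'$ to $i'$. Then $H$ is closed, contrary to~\eqref{eq:star}.

Otherwise, Hall's theorem and Claim~\ref{cl:hall} give a nonempty $T\subseteq H$ with $|\Gamma(T)|=|T|+1$ and $i,i'\in\Gamma(T)$. Match $H$ into $K\setminus\{i\}$, and let $w$ be the other unmatched agent. The holders of $T$ are exactly $\Gamma(T)\setminus\{i\}$, so $w\notin\Gamma(T)$. By Claim~\ref{cl:hall}, we may instead match $T$ to $\Gamma(T)\setminus\{i'\}$ and leave the rest of the matching unchanged. Thus either of $i,i'$ can be left unmatched together with $w$.

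One of $P,P'$ avoids the top of $w$. By symmetry, suppose that $P$ does. Leave $i$ and $w$ unmatched, give $P$ to $i$, and give $w$ her top and one further good. Agent $i$ envies no good of $T$, and all other members of $\Gamma(T)$ hold goods of $T$. So $T$ is closed, contrary to~\eqref{eq:star}.

Finally, a pair that is high for two agents meets every high pair of either. In particular, it meets every pair that either agent prefers to it, and Lemma~\ref{lem:five}(i) applies.
\end{proof}

\begin{claim}\label{cl:none}
If $w\in K$ accepts no good of $H$, then every high pair of another agent is also high for $w$.
\end{claim}
\begin{proof}
The four pairs that contain the top of $w$ are high for her. By Claim~\ref{cl:meet}, a high pair of another agent meets all four, and so is one of them.
\end{proof}

Call $j\in K$ \emph{redundant} if she accepts some good of $H$ and each of her high pairs is also high for another agent in $K$. We distinguish three cases.

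\paragraph{Case 1: $|H|\ge2$ and some agent $j$ is redundant.}
Let $h$ be her favorite good in $H$, and consider settling $j$ with $h$. Property~(a) continues to hold. The pairs that $j$ then wants are exactly her high pairs. By redundancy and Claim~\ref{cl:meet}, each of them is high and safe for another agent. High pairs remain high when $H$ shrinks, so~(c) also continues to hold. By the minimality of $|H|$, property~(b) must fail.

We will show that Lemma~\ref{lem:four} applies. Throughout, the words ``settled'' and ``high'' refer to the original market $(K,H)$.

By the failure of~(b) and Lemma~\ref{lem:five}(ii), every matching of $H-h$ into $K\setminus\{j\}$ leaves two agents of $K\setminus\{j\}$ unmatched who are bound to the same good. Fix such a matching, which exists by Claim~\ref{cl:hall}, and call this good $a$. Explore alternating paths from these two agents, passing from an agent to any good of $H-h$ that she accepts, and from a good to its holder. Shifting along such a path frees the holder at its end and leaves one of the two original agents unmatched. Hence every agent reached is bound to $a$.

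Let $T\subseteq H-h$ be the possibly empty set of goods that are not reached, and let $C$ consist of their holders and $j$. Then $|C|=|T|+1$, we have $\Gamma(T)\subseteq C$, and every agent in $K\setminus C$ is bound to $a$. Put $D=S-a$.

Now take a state given by~(b) for $(K,H)$. One of its pairs lies in $D$, so the holder of that pair belongs to $C$. The other members of $C$ must then hold exactly the goods of $T$. The holder $q$ of the second pair therefore lies outside $C$ and is bound to $a$. Keep the singletons outside $C$ fixed. Any distribution of $T$ and one pair in $D$ among $C$, in which each agent accepts her bundle, extends to a $2$-pair state: give $q$ the good $a$ and one unused good of $D$. Choose such a distribution of maximum total value to $C$, and let $p$ be the agent who holds the pair.

We check that no singleton holder envies a pair $P\subseteq D$.
\begin{itemize}
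\item An agent in $K\setminus C$ accepts her own good and does not accept $P$.
\item Every holder of a good in $T$ is reachable from $p$ by an envy path within $C$, since otherwise the unreached goods of $T$ would form a closed set. If such a holder envied $P$, shifting along the path and giving her $P$ would improve our distribution.
\item Suppose that a settled agent envies $P$. By~(c) and the redundancy of $j$, the pair $P$ is high for some $i\in K\setminus\{j\}$. This agent is not bound to $a$, so $i\in C\setminus\{j\}$, and hence $T\ne\varnothing$. Match $T$ to $C\setminus\{i\}$ by Claim~\ref{cl:hall}, and give $P$ to $i$. In the resulting state, $T$ is closed, contrary to~\eqref{eq:star}.
\end{itemize}
Agent $q$ prefers the single good $a$ to every pair in $D$. Give her $a$ alone and keep all other singletons. This assigns $G\setminus D$ to $N\setminus\{p\}$, as Lemma~\ref{lem:four} requires.

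\paragraph{Case 2: $|H|\ge2$ and no agent is redundant.}
Every agent in $K$ accepts some good of $H$. Otherwise, Claim~\ref{cl:none} would make every member of $\Gamma(H)$ redundant. Hence each $i\in K$ has a high pair $P_i$ that is high for nobody else.

There are at least four such pairs. They are distinct and, by Claim~\ref{cl:meet}, intersect pairwise. A pairwise intersecting family of pairs is a star or a triangle. As $|S|=5$, it follows that $|K|=4$, $|H|=2$, and
\[
S=\{a\}\cup\{b_i:i\in K\},\qquad P_i=\{a,b_i\}.
\]
A high pair of $i$ meets the three pairs $P_k$ with $k\ne i$, and so contains $a$. Thus $P_i$ is her only high pair, and hence her favorite pair. By responsiveness, her favorite pair in $S-a$ has the form $R_i=\{b_i,b_{k(i)}\}$ for some agent $k(i)\ne i$.

In the rest of this case, an agent's \emph{favorite good} means her favorite good in $H$, which she accepts.

\begin{claim}\label{cl:four}
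Let $i\in K$, and write $H=\{x,y\}$, where $y$ is the favorite good of some agent in $K\setminus\{i\}$. Then there is $e\in K\setminus\{i,k(i)\}$ such that $H$ can be matched into $K\setminus\{i,e\}$, with $y$ going to an agent whose favorite good is $y$.
\end{claim}
\begin{proof}
Put $k=k(i)$, and let $e_1,e_2$ be the other two agents. We must match $H$ to $k$ and one of $e_1,e_2$. If the favorite good of $k$ is $x$, then that of $e_1$ or $e_2$ is $y$, and we are done. Suppose that the favorite good of $k$ is $y$. If $e_1$ or $e_2$ accepts $x$, we are again done. Otherwise, both have favorite good $y$, and $k$ accepts $x$ by Claim~\ref{cl:hall}. Give $x$ to $k$ and $y$ to $e_1$.
\end{proof}

By~(b), some $u\in K$ accepts a pair avoiding $a$, and so accepts $R_u$. Let $y$ be the favorite good of any other agent in $K$, and apply Claim~\ref{cl:four} to $u$ and $y$. Use the resulting matching, give $P_e$ to $e$, and give the triple $S\setminus P_e\supsetneq R_u$ to $u$. Everyone accepts her bundle. We show that every wanted pair contains $a$, which gives condition~(iii).

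This holds for the settled agents by~(c). It holds for $e$ and for the holder of $y$, since they want only high pairs. It holds for $u$, since she prefers her triple to $R_u$.

Finally, let $i$ be the holder of $x$, and suppose that she wants a pair avoiding $a$. Then she prefers $R_i$ to $x$. Apply Claim~\ref{cl:four} to $i$ and $y$, obtaining an agent $e'$ and a new matching. Give $R_i$ to $i$ and $P_{e'}$ to $e'$. This is a $2$-pair state in which nobody envies $x$, contrary to~\eqref{eq:star}.

\paragraph{Case 3: $H=\{h\}$.}
Here $|K|=3$, and at least two agents accept $h$ by Claim~\ref{cl:hall}.

\begin{claim}\label{cl:unsafe}
If $h$ is not safe for $i\in K$, then every high pair of another agent is both high and safe for $i$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:meet}, it suffices to show that the pair is high for $i$. If $i$ does not accept $h$, this is Claim~\ref{cl:none}. Otherwise, by~\eqref{eq:safe}, the pairs $14$ and $23$ in her labeling are high for her, and hence so are $12$ and $13$. A high pair of another agent meets all four, so it is $12$ or $13$.
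\end{proof}

A \emph{configuration} gives $h$ to one agent of $K$ and splits $S$ into a pair and a triple for the other two, so that each of the three bundles is safe for its holder. We call the two agents who share $S$ the \emph{sharers}. A sharer is \emph{rich} if she prefers her bundle to $h$.

We first show that a configuration exists. Suppose that two agents of $K$ are bound to the same good. One of them accepts $h$, so $h$ is safe for her. By~(b), the third agent is not bound to that good, so Lemma~\ref{lem:five}(ii) applies to the remaining two agents. If no two agents are bound to the same good, it suffices to find an agent for whom $h$ is safe. Let $i$ and $i'$ accept $h$. If $h$ is not safe for $i$, then all high pairs of $i'$ are safe for $i$ by Claim~\ref{cl:unsafe}. They therefore intersect pairwise, so $h$ is safe for $i'$.

Let $\mathcal E$ be the family of pairs that are both high and safe for some agent in $K$. We call such an agent an \emph{owner} of the pair. Any two members of $\mathcal E$ intersect: by safety if they have a common owner, and by Claim~\ref{cl:meet} otherwise. In a configuration, every pair wanted by an agent of $K$ is safe for her. Consequently, $\mathcal E$ contains every pair wanted by the holder of $h$ or by a rich sharer. By~(c), it also contains every pair wanted by a settled agent. We now choose a configuration that satisfies condition~(iii).

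\smallskip\noindent\emph{Subcase 3(a): some configuration has a rich sharer.}
Let $u$ be the other sharer in it. Among all configurations in which $u$ shares $S$ with a rich agent, choose one that is best for $u$. Let $e$ be the other sharer, and let $o$ be the holder of $h$. The pairs wanted by $u$ intersect one another, and all other wanted pairs lie in $\mathcal E$.

So suppose that $u$ wants a pair $P$ disjoint from some $F\in\mathcal E$. Since $P$ is safe for $u$, she is not an owner of $F$. If $e$ is an owner, give $F$ to $e$ and leave $h$ with $o$. Otherwise, $o$ is an owner, and $h$ is safe for $e$ by Claim~\ref{cl:unsafe}. Then give $F$ to $o$ and $h$ to $e$. In both cases, give $S\setminus F\supsetneq P$ to $u$. This is a configuration in which $u$ shares $S$ with a rich agent and is better off, a contradiction.

\smallskip\noindent\emph{Subcase 3(b): no configuration has a rich sharer.}
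Choose a configuration of maximum total value. Both sharers prefer $h$ to their safe bundles, so $h$ is safe for all three agents. As in the case $n=2$, any two pairs wanted by the sharers intersect.

Suppose that a sharer $u$ wants a pair $P$ disjoint from some $F\in\mathcal E$. Again, $u$ is not an owner of $F$. Give $F$ to an owner, $S\setminus F$ to $u$, and $h$ to the third agent. This is a configuration with a rich sharer, a contradiction.

\smallskip
In every case, a certified allocation exists. It is robust by Lemma~\ref{lem:cert}. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
For $c\le0$, the picking procedure from the proof of Theorem~\ref{thm:two} is EFX, and it is PO by strictness.

Let $c\in\{1,2,3\}$. The preceding proofs show that some allocation satisfies a condition of Lemma~\ref{lem:cert}. A partition of $G$ into $n$ nonempty bundles is determined by its non-singleton bundles, which contain at most six goods in total. Hence there are $O(m^6)$ such partitions, and their bundles have at most four goods.

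For each partition, the only candidate for $S$ or $D$ is the union of its non-singleton bundles. For condition~(iii), we also enumerate the constantly many intersecting families of pairs in $S$, and require every agent to prefer her bundle to each pair outside the family. Each condition now says that every agent prefers her bundle to all members of a fixed list of sets. One perfect matching computation between agents and bundles tests this. We thus find a robust allocation $\mathcal A$.

Every allocation that weakly dominates $\mathcal A$ has nonempty bundles. Enumerate the partitions again. For each one, compute a perfect matching of maximum total value, allowing agent $i$ only bundles worth at least $v_i(A_i)$. The best allocation found maximizes total value among all allocations that weakly dominate $\mathcal A$. It is therefore PO, and it is EFX because $\mathcal A$ is robust. \qed

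\section{Omitted Proofs in Section~\ref{sec:tight}}
\subsection{Proofs of Theorems~\ref{thm:lb3} and~\ref{thm:lb4}}
A \emph{strict trade} is a change of allocation in which every agent whose bundle changes gains. We first give two integer-valued instances in which every EFX allocation admits a strict trade. We then add agents and remove ties.

\paragraph{Two agents and five goods.}
Let $G=\{1,\dots,5\}$. Each agent gives the scores below to certain sets, and score $1$ to every other pair. The value of a bundle is the largest score of a set contained in it, and is $0$ if the bundle has at most one good.
\[
\begin{array}{c|cccc}
\text{score}&5&4&3&2\\\hline
\text{agent }1&135&12&35&34,\ 45\\
\text{agent }2&124&13&24&25,\ 45
\end{array}
\]
The permutation $(2\,3)(4\,5)$ of the goods exchanges the two valuations.

An EFX allocation gives each agent at least two goods. By symmetry, suppose that agent~$1$ holds a pair. If this pair lies in $345$, she envies the pair $12$ inside the other bundle. If it contains exactly one of the goods $1$ and $2$, she envies a pair from $345$ inside the other bundle. Hence the allocation is $(12,345)$, with values $(4,2)$. Moving to $(135,24)$, with values $(5,3)$, is a strict trade.

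\paragraph{Four agents and eight goods.}
Let $v_i(B)=\sum_{g\in B}w_i(g)+2\min\{|B|,2\}$, with the following weights.
\[
\begin{array}{c|cccccccc}
 &x&y&g_1&g_2&g_3&g_4&r&s\\\hline
w_1&11&9&4&4&0&0&2&0\\
w_2&9&11&0&4&4&0&0&2\\
w_3&11&9&0&0&4&4&2&0\\
w_4&9&11&4&0&0&4&0&2
\end{array}
\]
Every symmetry of the cycle of agents $1,2,3,4$ extends to a symmetry of the instance. An agent who holds neither $x$ nor $y$ has value at most $14$. Her value is at most $12$ if she also lacks her good of weight $2$, and at most $10$ if she lacks one of her goods of weight $4$.

We claim that $x$ and $y$ are singletons in every EFX allocation. By symmetry, suppose that $y$ is not. Then each odd agent has value at least $11$, and each even agent has value at least $13$. At least two agents hold neither $x$ nor $y$. Each of them needs both of her goods of weight $4$, and each even one also needs $s$. These agents are therefore exactly $1$ and $3$. The even agent who holds $x$ needs a further good, so $x$ is not a singleton either. Now agents $1$ and $3$ both need value at least $13$, so both need $r$, a contradiction.

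Suppose that the holders of $x$ and $y$ have different parities. If the holder of $x$ is even, exchanging $x$ and $y$ is a strict trade. Otherwise, by symmetry, agent~$1$ holds $x$, agent~$2$ holds $y$, and agent~$4$ lacks $g_4$. The values are then at most $(13,13,14,10)$. There is a strict trade to
\[
(\{x\},\{g_2,g_3,s\},\{y,r\},\{g_1,g_4\}),\quad\text{with values }(13,14,15,12).
\]
Suppose instead that the holders have the same parity. By symmetry, agent~$1$ holds $x$, agent~$3$ holds $y$, and agent~$4$ lacks $s$. The values are then at most $(13,14,11,12)$. There is a strict trade to
\[
(\{g_1,g_2,r\},\{x,s\},\{g_3,g_4\},\{y\}),\quad\text{with values }(14,15,12,13).
\]

\paragraph{Adding agents and removing ties.}
In either instance, add $t\ge0$ copies of agent~$1$ and $t$ new goods. Each new good has additive weight $100$ for agent~$1$ and her copies, and weight $0$ for everyone else. In the first instance, this weight is added to the value of the old goods in the bundle. In the second, it extends $w_i$.

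Number all $m$ goods, starting with the new ones. For every agent, add $2^{\ell-m-1}$ to the value of a bundle whenever it contains the $\ell$th good. These additions total less than $1$, so they preserve all strict comparisons and make the valuations strict. In the second instance, each valuation is still an additive function plus a concave function of the bundle size, and so is responsive and submodular.

Consider an EFX allocation. Among agent~$1$ and her copies, someone has no new good, so every new good is a singleton. The old goods outnumber the agents left to share them, so some bundle contains two old goods. Every agent other than agent~$1$ and her copies prefers each old good to each new good, and hence cannot hold a new good.

Deleting the new goods and their holders therefore leaves an EFX allocation of the original instance. It admits a strict trade, which remains strict after the perturbation. Thus the allocation is not PO. \qed

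\section{Omitted Proofs in Section~\ref{sec:other}}
\subsection{Proof of Corollary~\ref{cor:ties}}
As in \citet{CGM24}, add $\varepsilon2^\ell$ to every agent's value for the $\ell$th good. For sufficiently small $\varepsilon>0$, the new valuations are strict and additive, and they preserve every strict comparison between bundles. Theorem~\ref{thm:three} gives an allocation that is EFX and PO for the new valuations. An EFX violation or a strict trade under the original valuations would persist under the new ones, so neither exists. \qed

\end{document}
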